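# Strategically Knowing How without Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Fervari, Herzig, Li and Wang axiomatized the logic of strategically knowing how with the help of the Axiom of Choice (AC). Keeping their semantics, we determine in ZF how much of their theorem survives without it. If AC fails but Dependent Choice (DC) holds, the logic loses the composition axiom $\mathcal{K}h\,\mathcal{K}h\,p\to\mathcal{K}h\,p$. If DC fails, it also loses $\neg\mathcal{K}h\bot$. In each case the remaining system is sound and strongly complete. On models with two actions, DC suffices for composition. Our main result is a lower bound for this case: if composition is valid on two-action models, then Countable Choice holds or there is a measurable cardinal. Moreover, this validity together with the failure of Countable Choice is equiconsistent with the existence of a measurable cardinal.

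## 1 Introduction

Goal-directed knowledge-how is usually taken to be compositional. An agent who knows how to reach a position where she knows how to achieve $p$ already knows how to achieve $p$. Fervari, Herzig, Li and Wang [2017] express this by the axiom

$$\mathtt{AxKhKh}:\quad \mathcal{K}h\,\mathcal{K}h\,p\to\mathcal{K}h\,p .$$

It is the hard case in the soundness proof for their system $\mathbb{SKH}$, which well-orders the outcomes of one strategy and merges the follow-up strategies by transfinite induction. Their completeness proof invokes DC. One may hope that a decidable propositional logic could do without these tools. A simple example shows otherwise.

**Example 1.1.** A locksmith faces a lock of unknown type $i\in I$. Inspection reveals the type, and any key in a non-empty set $B_i$ then opens the door ($p$):

$$u_i\xrightarrow{\ \mathtt{inspect}\ }v_i\xrightarrow{\ b\ }w\qquad(i\in I,\ b\in B_i).$$

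The states $u_i$ are mutually indistinguishable, there is no other uncertainty, and $p$ holds only at $w$. Each $v_i$ satisfies $\mathcal{K}h\,p$, so each $u_i$ satisfies $\mathcal{K}h\,\mathcal{K}h\,p$. But a strategy witnessing $\mathcal{K}h\,p$ at $u_i$ contains a choice function for $(B_j)_{j\in I}$.

The example raises two questions. What is the logic when choice fails? And does the difficulty disappear when there are only two actions, so that the agent can always prefer the first one that works? The second question is the harder one, because actions that each belong to some terminating strategy may combine into a strategy that does not terminate.

The logic of [Fervari et al., 2017] continues the approach of [Wang, 2018]. Its multi-agent version has since been axiomatized over finite models with perfect recall [Li and Wang, 2021], given a PSPACE tableau procedure [Li, 2023], and extended to groups [Liu and Wang, 2025]. The closest work is [Li and Wang, 2021], which replaces the transfinite argument by a composition of finite execution trees. Composition fails for the memoryless strategies of [Deuser and Naumov, 2018], but there the cause is imperfect recall.

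In the theory of games on graphs, merging positional strategies along a well-order is a standard device [Emerson and Jutla, 1991], and AC is commonly assumed (e.g., [Grädel and Walukiewicz, 2006]). We know of no earlier lower bound on the choice needed to merge reachability strategies with two actions.

Let **Comp** be the statement that $\mathtt{AxKhKh}$ is valid on all models with two actions, and let CC be Countable Choice. We prove the following in ZF.

- $\mathbb{SKH}$ is sound for all models iff AC holds, and for two-action models iff DC holds (Theorem 3.5).
- Comp implies that CC holds or there is a measurable cardinal (Theorem 3.7).
- ZF + Comp + ¬CC is equiconsistent with ZFC + "there is a measurable cardinal" (Theorem 3.9).
- For either class of models, deleting the invalid axioms of $\mathbb{SKH}$ leaves a sound and strongly complete system (Theorem 4.4).

We leave open whether Comp + CC implies DC.

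Section 2 recalls the semantics. Section 3 measures the strength of the axioms, Section 4 proves completeness, and Section 5 concludes.

## 2 Language and Semantics

We work in ZF unless stated otherwise. CC says that every $\omega$-sequence of non-empty sets has a choice function. DC says that if $R$ is a relation on a non-empty set and every element has an $R$-successor, then there is an infinite $R$-path. Recall that AC implies DC, and DC implies CC.

**Definition 2.1 (Language).** Formulas are given by
$$\phi::=p\mid\neg\phi\mid(\phi\wedge\phi)\mid\mathcal K\phi\mid\mathcal{K}h\,\phi,$$
where $p$ belongs to a countably infinite set PROP.

**Definition 2.2 (Models).** A model $\mathcal M$ consists of a non-empty set $W$, a set ACT of actions, an equivalence relation $\sim$ on $W$, a relation $\xrightarrow{a}$ on $W$ for each action $a$, and a valuation $V:W\to2^{\mathrm{PROP}}$. It is a *two-action model* if $\mathrm{ACT}=\{0,1\}$. We write $[s]$ for the $\sim$-class of $s$.

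Strategies operate on the $\sim$-classes, so it is convenient to name the structure that these classes carry.

**Definition 2.3 (Arenas and strategies).** An *arena* is a triple $\langle Z,B,E\rangle$, where $Z$ is a set of nodes, $B$ is a set of actions, and $E(z,b)\subseteq Z$ is the set of *outcomes* of $b$ at $z$. An action is *available* at $z$ if it has an outcome there.

A *strategy* is a partial function $\sigma$ assigning available actions to nodes. An *execution* of $\sigma$ is a finite or infinite sequence $z_0z_1\cdots$ with $z_{i+1}\in E(z_i,\sigma(z_i))$. It is *complete* if it is infinite or ends outside $\mathrm{dom}(\sigma)$.

For a *goal* $X\subseteq Z$, we say that $\sigma$ *wins from* $z$ if all its complete executions from $z$ are finite and end in $X$. The set of nodes from which some strategy wins is $\mathrm{Win}(X)$.

The arena of a model has the $\sim$-classes as nodes. If every state of $[s]$ has an $a$-successor, then $E([s],a)$ consists of the classes of all these successors. Otherwise it is empty.

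**Definition 2.4 (Semantics).** Atoms and Boolean connectives are interpreted as usual. Writing $\|\phi\|$ for the set of classes throughout which $\phi$ holds,

$$\mathcal M,s\vDash\mathcal K\phi\iff[s]\in\|\phi\|,\qquad\qquad \mathcal M,s\vDash\mathcal{K}h\,\phi\iff[s]\in\mathrm{Win}(\|\phi\|).$$

This is the semantics of [Fervari et al., 2017]. Every non-empty arena is, up to isomorphism, the arena of a model in which $\sim$ is the identity.

**Definition 2.5 (Good strategies).** A strategy $\sigma$ is *good* for $X$ if

- $\mathrm{dom}(\sigma)\cap X=\emptyset$;
- $E(z,\sigma(z))\subseteq\mathrm{dom}(\sigma)\cup X$ for all $z\in\mathrm{dom}(\sigma)$;
- $\sigma$ has no infinite execution from any node.

It is *universal* for $X$ if, in addition, $\mathrm{dom}(\sigma)=\mathrm{Win}(X)\setminus X$.

**Proposition 2.6.** *$\mathrm{Win}(X)$ is the union of $X$ and the domains of the strategies that are good for $X$.*

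*Proof.* The empty strategy wins from $X$, and a good strategy wins from every node of its domain. Conversely, let $\sigma$ win from $z\notin X$. Let $D$ be the set of last nodes of its finite executions from $z$ that avoid $X$. Then $z\in D\subseteq\mathrm{dom}(\sigma)$, and $\sigma|_D$ satisfies the first two conditions. An infinite execution of $\sigma|_D$ could be prefixed by a finite one to give an infinite execution from $z$. Hence $\sigma|_D$ is good. ∎

Countably many actions can be offered one at a time. Fix $\nu:\omega\to\omega$ taking every value infinitely often. Given $\mathcal A=\langle Z,\omega,E\rangle$, let $\mathcal A^*$ be the two-action arena on $Z\times\omega$ with

$$E^*((z,n),0)=\{(z,n+1)\},\qquad E^*((z,n),1)=E(z,\nu(n))\times\{0\}.$$

**Proposition 2.7.** *The set $\mathrm{Win}(X\times\omega)$ of $\mathcal A^*$ equals $\mathrm{Win}(X)\times\omega$. If $\mathcal A^*$ has a universal strategy for $X\times\omega$, then $\mathcal A$ has one for $X$.*

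*Proof.* Let $\sigma$ be good for $X$. At $(z,n)\in\mathrm{dom}(\sigma)\times\omega$, play $1$ if $\nu(n)=\sigma(z)$, and play $0$ otherwise. This strategy is good for $X\times\omega$, since an infinite execution would use $1$ infinitely often and yield an infinite execution of $\sigma$.

Conversely, let $\tau$ be good for $X\times\omega$, and let $D$ be the projection of $\mathrm{dom}(\tau)$ to $Z$. For $z\in D$, take the least $n$ with $(z,n)\in\mathrm{dom}(\tau)$. From there $\tau$ can neither stop in $\{z\}\times\omega$ nor play $0$ forever. So there is a least $m\ge n$ with $\tau(z,m)=1$, and we put $\sigma(z)=\nu(m)$.

Every outcome $z'\notin X$ of $\sigma(z)$ satisfies $(z',0)\in\mathrm{dom}(\tau)$. Thus $z'\in D$, and infinite executions of $\sigma$ lift to infinite executions of $\tau$. So $\sigma$ is good with domain $D$. Both assertions now follow from Proposition 2.6. ∎

## 3 Axiomatization

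### 3.1 The proof systems

The basic system $\mathbb B$ has the propositional tautologies, the $\mathbb S5$ axioms for $\mathcal K$, and the first three axioms below. Its rules are modus ponens, necessitation for $\mathcal K$, uniform substitution, and $\mathtt{MONOKh}$: from $\phi\to\psi$ infer $\mathcal{K}h\,\phi\to\mathcal{K}h\,\psi$. Adding the last two axioms gives $\mathbb{SKH}$.

| Name | Axiom |
|---|---|
| $\mathtt{AxKtoKh}$ | $\mathcal Kp\to\mathcal{K}h\,p$ |
| $\mathtt{AxKhtoKhK}$ | $\mathcal{K}h\,p\to\mathcal{K}h\,\mathcal Kp$ |
| $\mathtt{AxKhtoKKh}$ | $\mathcal{K}h\,p\to\mathcal K\mathcal{K}h\,p$ |
| $\mathtt{AxKhKh}$ | $\mathcal{K}h\,\mathcal{K}h\,p\to\mathcal{K}h\,p$ |
| $\mathtt{AxKhbot}$ | $\mathcal{K}h\bot\to\bot$ |

**Proposition 3.1.** *The axioms of $\mathbb B$ are valid. Its rules preserve validity on all models, and also validity on two-action models.*

*Proof.* The $\mathbb S5$ part is standard. For the rest, $\mathrm{Win}$ is monotone, $X\subseteq\mathrm{Win}(X)$, $\|\mathcal K\phi\|=\|\phi\|$, and the truth of $\mathcal{K}h\,\phi$ at $s$ depends only on $[s]$. Substitution preserves validity because both classes are closed under changing the valuation. ∎

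### 3.2 Validity of $\mathtt{AxKhbot}$ and $\mathtt{AxKhKh}$

In the next two propositions, $B$ is any non-empty set.

**Proposition 3.2.** *$\mathtt{AxKhbot}$ is valid on the models with action set $B$ iff DC holds.*

*Proof.* The axiom says that $\mathrm{Win}(\emptyset)=\emptyset$ in every arena with action set $B$. If $\sigma$ is good for $\emptyset$, each node of its domain has a $\sigma$-successor in its domain. Under DC the domain must therefore be empty.

If $(T,R)$ is a counterexample to DC, let one action lead from each $t\in T$ to its $R$-successors. The strategy that always plays this action has no complete executions, so $\mathrm{Win}(\emptyset)=T$. ∎

**Proposition 3.3.** *$\mathtt{AxKhKh}$ is valid on the models with action set $B$ iff every arena with action set $B$ has a universal strategy for every goal.*

*Proof.* The axiom says that $\mathrm{Win}(\mathrm{Win}(X))\subseteq\mathrm{Win}(X)$ always holds in these arenas.

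Left to Right: We may assume $\mathrm{Win}(X)\neq\emptyset$. Add a new node $r$ with one available action, whose outcomes are the members of $\mathrm{Win}(X)$. This does not change which old nodes are winning. Now $r\in\mathrm{Win}(\mathrm{Win}(X))$, so $r\in\mathrm{Win}(X)$. Take a good strategy for $X$ defined at $r$. Its restriction to the old nodes is universal.

Right to Left: Let $\tau$ be universal for $X$, and let $\sigma$ be good for $\mathrm{Win}(X)$. Their domains are disjoint. An execution of $\sigma\cup\tau$ that enters $\mathrm{dom}(\tau)$ is from then on an execution of $\tau$. Hence $\sigma\cup\tau$ is good for $X$, and $\mathrm{dom}(\sigma)\subseteq\mathrm{Win}(X)$. Apply Proposition 2.6. ∎

We need the usual merging argument in a form that does not require a well-order.

**Lemma 3.4.** *Let $I$ be a linear order with no infinite strictly descending sequence, and let $(\sigma_i)_{i\in I}$ be good strategies for $X$. Suppose that for each $z\in\mathrm{Win}(X)\setminus X$ there is a least index $i(z)$ with $z\in\mathrm{dom}(\sigma_{i(z)})$. Then $\sigma(z)=\sigma_{i(z)}(z)$ defines a universal strategy for $X$.*

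*Proof.* If $z'\notin X$ is an outcome of $\sigma(z)$ at $z$, then $z'\in\mathrm{dom}(\sigma_{i(z)})$. Hence $z'\in\mathrm{dom}(\sigma)$ and $i(z')\le i(z)$. Along an infinite execution the index would eventually be constant. A tail would then be an execution of a single $\sigma_i$, which is impossible. ∎

**Theorem 3.5 (Soundness).** *$\mathtt{AxKhKh}$ is valid on all models iff AC holds, and DC implies Comp. Consequently, $\mathbb{SKH}$ is sound for all models iff AC holds, and for two-action models iff DC holds.*

*Proof.* By Example 1.1, validity on all models implies AC. Conversely, under AC we well-order the good strategies and apply Lemma 3.4 and Proposition 3.3.

Assume DC, and take a two-action arena with goal $X$. Put $X_0=X$, take unions at limits, and let
$$X_{\alpha+1}=X_\alpha\cup\{z\mid\emptyset\ne E(z,b)\subseteq X_\alpha\text{ for some }b\}.$$
Let $X_\infty$ be the fixed point. At $z\in X_{\alpha+1}\setminus X_\alpha$, play the least suitable $b$. This is a good strategy with domain $X_\infty\setminus X$.

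If $\sigma$ is any good strategy, every node of $\mathrm{dom}(\sigma)\setminus X_\infty$ has a $\sigma$-successor in that same set. By DC the set is empty. So the strategy we defined is universal, and Comp holds.

The last assertion follows with Propositions 3.1 and 3.2. ∎

### 3.3 Two actions: the lower bound

An ultrafilter is *countably complete* if it is closed under intersections of $\omega$-sequences. A *measurable cardinal* is an uncountable well-ordered cardinal $\kappa$ carrying a non-principal ultrafilter that is closed under intersections of sequences of length less than $\kappa$.

We build an arena in which the agent answers questions about an element of a set $S$. She can win by fixing any $x\in S$ and answering truthfully. We then show that the answers of every universal strategy determine a countably complete ultrafilter on $S$.

**Lemma 3.6.** *Assume Comp and ¬CC. For every set $\mathcal S$ of non-empty sets, there is a function assigning to each $S\in\mathcal S$ a countably complete ultrafilter on $S$.*

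*Proof.* Fix non-empty sets $B_n$ $(n\in\omega)$ with no choice function, and let $L_n=B_0\times\dots\times B_n$. Then

$(\ast)$ there is no sequence $(l_i)_{i\in\omega}$ with $l_i\in L_{n_i}$ and $n_0<n_1<\cdots$.

For $S\in\mathcal S$, define an arena $\mathcal A_S$ with action set $\omega$. Its nodes and available actions are listed below, where $n,m\in\omega$, $f,g:S\to\omega$, $Y,Y'\subseteq S$ and $l\in L_n$.

| Node | Action | Outcomes |
|---|---|---|
| $\mathsf{ask}(n,f)$ | any $k$ | $\mathsf{test}(n,f^{-1}(k))$ |
| $\mathsf{test}(n,Y)$ | $0$ | all $\mathsf{ask}(m,g)$ with $m\ge n+2$ |
| $\mathsf{test}(n,Y)$ | $1$ | all $\mathsf{claim}(n,Y,l)$ |
| $\mathsf{claim}(n,Y,l)$ | $0$ | all $\mathsf{test}(m,Y')$ with $n-1\le m\le n+1$ and $Y\cap Y'=\emptyset$ |

**Claim 3.6.1.** *Every node of $\mathcal A_S$ is in $\mathrm{Win}(\emptyset)$.*

*Proof of claim.* Fix $x\in S$. Let $\sigma_x$ play $f(x)$ at $\mathsf{ask}(n,f)$, play $1$ at $\mathsf{test}(n,Y)$ when $x\in Y$, and play $0$ everywhere else. This is a total strategy.

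An infinite execution of $\sigma_x$ would reach some $\mathsf{claim}(n,Y,l)$ with $x\in Y$. The next node is some $\mathsf{test}(m,Y')$ with $m\ge n-1$ and $x\notin Y'$. The three nodes after that are
$$\mathsf{ask}(n',g),\qquad\mathsf{test}(n',Y''),\qquad\mathsf{claim}(n',Y'',l'),$$
where $n'\ge m+2>n$ and $x\in Y''$. The pattern repeats, and the successive claim nodes contradict $(\ast)$. So $\sigma_x$ is good for $\emptyset$. ■

By Comp and Propositions 3.3 and 2.7, the disjoint union of the arenas $\mathcal A_S$ has a universal strategy $\sigma$ for $\emptyset$. Thus $\sigma$ is total and has no infinite execution. In the component $\mathcal A_S$, put

$$F_n=\{Y\subseteq S\mid\sigma(\mathsf{test}(n,Y))=1\},\qquad U_S=\{Y\mid Y\in F_n\text{ for all but finitely many }n\}.$$

The map $S\mapsto U_S$ is defined from $\sigma$. We show that it is as required.

**Claim 3.6.2.** *If $Y\in F_n$, $Y'\in F_m$ and $|n-m|\le1$, then $Y\cap Y'\ne\emptyset$. In particular, any two members of $U_S$ intersect, and $\emptyset\notin U_S$.*

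*Proof of claim.* Otherwise take $l\in L_n$ and $l'\in L_m$. Repeating
$$\mathsf{test}(n,Y),\quad\mathsf{claim}(n,Y,l),\quad\mathsf{test}(m,Y'),\quad\mathsf{claim}(m,Y',l')$$
forever gives an infinite execution of $\sigma$. ■

**Claim 3.6.3.** *Every $f:S\to\omega$ has a fibre in $U_S$.*

*Proof of claim.* Let $Y_n=f^{-1}(\sigma(\mathsf{ask}(n,f)))$. Suppose $Y_n\notin F_n$ for infinitely many $n$, and list every second such number as $n_0<n_1<\cdots$. Then $n_{i+1}\ge n_i+2$, so
$$\mathsf{ask}(n_0,f),\quad\mathsf{test}(n_0,Y_{n_0}),\quad\mathsf{ask}(n_1,f),\quad\mathsf{test}(n_1,Y_{n_1}),\quad\dots$$
is an infinite execution of $\sigma$. It is defined without any choices, because $f$ stays fixed.

Hence $Y_n\in F_n$ for all large $n$. By Claim 3.6.2, $Y_n$ and $Y_{n+1}$ then intersect. Being fibres of $f$, they are equal. Their eventual value is in $U_S$. ■

Applied to characteristic functions, the last two claims show that $U_S$ contains exactly one of $Y$ and $S\setminus Y$. If $Y\in U_S$ and $Y\subseteq Y'$, then $S\setminus Y'$ misses $Y$, so $Y'\in U_S$.

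Finally, let $Y_k\in U_S$ for $k\in\omega$. Put $f(x)=0$ on $\bigcap_kY_k$. Elsewhere put $f(x)=k+1$ for the least $k$ with $x\notin Y_k$. The fibre $f^{-1}(k+1)$ misses $Y_k$, so it is not in $U_S$. Therefore $f^{-1}(0)=\bigcap_kY_k$ is in $U_S$. ∎

We now use H. Rubin's theorem: in ZF, if the power set of every ordinal is well-orderable, then AC holds [Jech, 1973, Theorem 9.1]. The last step of the next proof is Ulam's classical argument.

**Theorem 3.7.** *If Comp holds and CC fails, then there is a measurable cardinal, and $\mathcal P(\omega)$ is well-orderable.*

*Proof.* Since AC fails, there is an ordinal $\theta$ such that $\mathcal P(\theta)$ is not well-orderable. We show that for every such $\theta$ there is a measurable $\kappa\le\theta$. This gives both assertions.

Apply Lemma 3.6 to the non-empty subsets of $\mathcal P(\theta)$. If all the resulting ultrafilters were principal, they would give a choice function on these subsets, and hence a well-order of $\mathcal P(\theta)$. So some $S\subseteq\mathcal P(\theta)$ carries a non-principal countably complete ultrafilter $U$.

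For each $\alpha<\theta$, take whichever of $\{x\in S\mid\alpha\in x\}$ and its complement lies in $U$. The intersection of these sets has at most one element, so it is not in $U$. Let $\kappa\le\theta$ be least such that some sequence $(Y_\alpha)_{\alpha<\kappa}$ in $U$ has its intersection outside $U$. By minimality and countable completeness, $\kappa$ is an uncountable cardinal.

For $x\in S\setminus\bigcap_\alpha Y_\alpha$, let $g(x)$ be the least $\alpha$ with $x\notin Y_\alpha$. Then $\{J\subseteq\kappa\mid g^{-1}(J)\in U\}$ is an ultrafilter on $\kappa$. By minimality it is closed under intersections of length less than $\kappa$. It is non-principal because $g^{-1}(\alpha)$ misses $Y_\alpha$. ∎

In particular, Comp fails in Cohen's basic model [Jech, 1973, §5.3], where CC fails and $\mathcal P(\omega)$ is not well-orderable.

### 3.4 Two actions: the matching example

Countably complete ultrafilters can also take the place of choice in merging strategies. We first isolate what is needed. Write $[A]^n$ for the set of $n$-element subsets of $A$, and $[A]^{<\omega}$ for the set of finite subsets.

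**Lemma 3.8.** *Let $A$ be a linearly ordered set and $\mathcal U$ a well-orderable set of countably complete ultrafilters on $A$. Suppose that:*

1. *$A$ is infinite and has no countably infinite subset;*
2. *every non-empty set is a surjective image of $\theta\times[A]^{<\omega}$ for some ordinal $\theta$;*
3. *for every $n$ and every infinite $H\subseteq[A]^{n+1}$, there are $e\in[A]^n$ and $U\in\mathcal U$ with $\{a\in A\mid e\cup\{a\}\in H\}\in U$.*

*Then Comp holds and CC fails.*

*Proof.* CC implies that every infinite set has a countably infinite subset, so it fails by (1).

Fix a two-action arena and a goal $X$. Let $\Sigma$ be the set of good strategies for $X$, viewed as total functions into $\{0,1,\text{undefined}\}$. It contains the empty strategy. Given a family $(\sigma_a)_{a\in A}$ in $\Sigma$ and $U\in\mathcal U$, let $\lim_U\sigma_a$ take at each node the value that $\sigma_a$ takes for $U$-almost all $a$.

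This limit is good. It uses only available actions, and its domain avoids $X$. If it plays $b$ at $z$ and $z'\in E(z,b)\setminus X$, then almost all $\sigma_a$ are defined at $z'$, and so is the limit. By countable completeness, an infinite execution of the limit would be an execution of almost all $\sigma_a$.

By (2), fix a surjection $\pi:\theta\times[A]^{<\omega}\to\Sigma$. Let $\mathcal F$ be the least set of functions $[A]^{<\omega}\to\Sigma$ that contains every $\pi(\gamma,\cdot)$ and is closed under the operations
$$f\mapsto f^U,\qquad f^U(e)=\lim\nolimits_U f(e\cup\{a\})\qquad(U\in\mathcal U).$$
It is an image of $\theta\times\mathcal U^{<\omega}$, so we may fix a well-order of it.

Let $I$ consist of the triples $(n,f,e)$ with $n\in\omega$, $f\in\mathcal F$ and $e\in[A]^n$. Order it lexicographically, comparing members of $[A]^n$ lexicographically by their increasing enumerations. The strategy with index $(n,f,e)$ is $f(e)$. We check the hypotheses of Lemma 3.4.

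In an infinite descending sequence in $I$, the entries $n$ and $f$ would eventually be constant. We would obtain an infinite sequence of distinct finite subsets of $A$. Listing each in increasing order would enumerate an infinite subset of $A$, contrary to (1).

Now let $z\in\mathrm{Win}(X)\setminus X$. By Proposition 2.6 there is a least pair $(n,f)$ for which
$$H=\{e\in[A]^n\mid z\in\mathrm{dom}(f(e))\}$$
is non-empty. If $H$ were infinite, then $n\geq1$, and (3) would give $e\in[A]^{n-1}$ and $U$ with $z\in\mathrm{dom}(f^U(e))$. This contradicts the minimality of $n$. So $H$ is finite, and its least member gives the least index for $z$.

Hence there is a universal strategy, and Comp follows by Proposition 3.3. ∎

We obtain these hypotheses in a version of Cohen's basic model at an uncountable cardinal, in the style of [Monro, 1975]. An additional forcing supplies the ultrafilters. Claim 3.9.2 below adapts the continuity argument of [Halpern and Lévy, 1971].

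Besides the basic theory of forcing and its products, we use three standard facts (see [Jech, 2003]).

- A forcing in which descending sequences of length at most $\kappa$ have lower bounds adds no $\kappa$-sequences of ground-model sets. We call such a forcing *closed*.
- For sets $w$ and $A$, the sets hereditarily definable from ordinals, $w$, $A$ and finitely many members of $A$ form a transitive model of ZF.
- If $\mu$ witnesses that $\kappa$ is measurable, then $L[\mu]$ satisfies ZFC + "$\kappa$ is measurable".

**Theorem 3.9.** *ZF + Comp + ¬CC is consistent iff ZFC + "there is a measurable cardinal" is consistent.*

*Proof.* Left to Right: Use Theorem 3.7 and pass to $L[\mu]$.

Right to Left: Start from a model $M$ of ZFC with a normal measure $\mu$ on $\kappa$. From now on "almost all" refers to $\mu$. Let $\lambda=\kappa^+$, and let $Q=2^{<\lambda}$ be the set of binary sequences of length less than $\lambda$, ordered by extension.

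**Step I.** We use two forcings.

- $\mathbb P_0$ consists of the sequences $r=(r_\alpha)_{\alpha<\kappa}$ in $Q$, with $r'\le r$ iff $r'_\alpha\supseteq r_\alpha$ for almost all $\alpha$.
- $\mathbb P_1$ consists of the partial functions $p$ from $\lambda$ to $Q$ with $|\mathrm{dom}(p)|\le\kappa$, with $p'\le p$ iff $p'(\xi)\supseteq p(\xi)$ for all $\xi\in\mathrm{dom}(p)$.

Clearly $\mathbb P_1$ is closed. For $\mathbb P_0$, let $(r^\beta)_{\beta<\delta}$ be descending, with $\delta\le\kappa$. By $\kappa$-completeness and a diagonal intersection, $\{r^\beta_\alpha\mid\beta<\min(\alpha,\delta)\}$ is a chain for almost all $\alpha$. The unions of these chains give a lower bound.

Let $h\times G$ be generic for $\mathbb P_0\times\mathbb P_1$, and put $M'=M[h][G]$. Since the product is closed, $\kappa^+$ and $2^{<\lambda}$ are unchanged in $M'$, and $\mu$ is still a $\kappa$-complete ultrafilter there.

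**Claim 3.9.1.** *For every dense open $D\subseteq Q$ in $M'$, there is $r\in h$ with $r_\alpha\in D$ for all $\alpha<\kappa$.*

*Proof of claim.* Let $(r^0,p^0)$ force that $\dot D$ is dense open. In $M$ we build descending conditions $(r^\beta,p^\beta)$ for $\beta\le\kappa$, so that $r^\beta_\alpha$ increases with $\beta$ for *every* $\alpha$. At limits take coordinatewise unions.

At stage $\beta<\kappa$, choose $(r',p^{\beta+1})\le(r^\beta,p^\beta)$ and $s\supseteq r^\beta_\beta$ such that $(r',p^{\beta+1})$ forces $s\in\dot D$. Put
$$r^{\beta+1}_\alpha=\begin{cases}s&\text{if }\alpha=\beta,\\ r'_\alpha&\text{if }\alpha\ne\beta\text{ and }r'_\alpha\supseteq r^\beta_\alpha,\\ r^\beta_\alpha&\text{otherwise.}\end{cases}$$
This differs from $r'$ only on a null set. Hence $(r^{\beta+1},p^{\beta+1})$ is equivalent to $(r',p^{\beta+1})$ and still forces $s\in\dot D$.

By openness, $(r^\kappa,p^\kappa)$ forces $r^\kappa_\alpha\in\dot D$ for all $\alpha$. The claim follows by genericity. ■

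**Step II.** For $\xi<\lambda$, let $x_\xi\in2^\lambda$ be the union of the values $p(\xi)$ for $p\in G$. Put
$$A=\{x_\xi\mid\xi<\lambda\},\qquad A_q=\{x\in A\mid q\subseteq x\}\quad(q\in Q).$$
By genericity the $x_\xi$ are distinct and every $A_q$ is infinite.

Fix a well-order $\prec$ of $Q$ in $M$, and let $w=(\mu,h,\prec)$. Say that a finite $e\subseteq A$ *supports* a set if that set is definable in $M'$ from ordinals, $w$, $A$ and the members of $e$. Let $N$ be the class of hereditarily supported sets. It satisfies ZF and contains $A$ with its lexicographic order.

**Claim 3.9.2.** *If $e$ supports $H\subseteq A$ and $x\in H\setminus e$, then $A_q\subseteq H$ for some $q\in Q$ with $q\subseteq x$.*

*Proof of claim.* Regard $M'$ as a $\mathbb P_1$-extension of $M[h]$. Write $x=x_\eta$ and $e=\{x_\xi\mid\xi\in d\}$, and let $\chi$ be the formula defining $H$. A permutation $\pi$ of $\lambda$ in $M[h]$ induces an automorphism of $\mathbb P_1$. This automorphism sends $\dot x_\xi$ to $\dot x_{\pi\xi}$, and fixes $\dot A$ and all check names.

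Take $p\in G$ forcing $\chi(\dot x_\eta)$, with $d\cup\{\eta\}\subseteq\mathrm{dom}(p)$. Its restriction $p_0$ to $d\cup\{\eta\}$ forces the same statement. Indeed, suppose $p'\le p_0$ forced the negation. Choose $\pi$ fixing $d\cup\{\eta\}$ pointwise and moving the rest of $\mathrm{dom}(p)$ off $\mathrm{dom}(p')$. Then $\pi p$ forces $\chi(\dot x_\eta)$ and is compatible with $p'$, a contradiction.

Choose $q\in Q$ with $p_0(\eta)\subseteq q\subseteq x$, long enough that $A_q\cap e=\emptyset$. If $x_\zeta\in A_q$, then $\zeta\notin d$. The transposition of $\eta$ and $\zeta$ sends $p_0$ to a condition in $G$ that forces $\chi(\dot x_\zeta)$. So $x_\zeta\in H$. ■

For $q\in Q$, let $U_q$ consist of the sets $H\subseteq A$ in $N$ for which there is $r\in h$ with
$$A_{q^\frown r_\alpha}\subseteq H\quad\text{for almost all }\alpha.$$
The enumeration of the sets $U_q$ along $\prec$ is definable from $w$ and $A$. Hence $\mathcal U=\{U_q\mid q\in Q\}$ belongs to $N$ and is well-orderable there.

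**Claim 3.9.3.** *In $N$, each $U_q$ is a countably complete ultrafilter on $A$ containing $A_q$.*

*Proof of claim.* Since $h$ is directed and the sets $A_s$ are non-empty, $U_q$ is a proper filter. It clearly contains $A_q$.

Let $(H_n)_{n\in\omega}\in N$ be a sequence of subsets of $A$. Let $D_n$ consist of the $s\in Q$ such that $A_{q^\frown s}$ is contained in $H_n$ or disjoint from it. This set is open. To see that it is dense, given $s$, pick $x\in A_{q^\frown s}$ outside a support of $H_n$, and apply Claim 3.9.2 to $H_n$ or its complement.

Countable chains in $Q$ have unions in $Q$, so $\bigcap_nD_n$ is dense open in $M'$. Take $r\in h$ for this set as in Claim 3.9.1, and put
$$J_n=\{\alpha<\kappa\mid A_{q^\frown r_\alpha}\subseteq H_n\}.$$
If $J_n\in\mu$ then $H_n\in U_q$, and otherwise $A\setminus H_n\in U_q$. So $U_q$ is an ultrafilter. If every $H_n$ is in $U_q$, then every $J_n$ is in $\mu$. Then $\bigcap_nJ_n\in\mu$, and $r$ witnesses $\bigcap_nH_n\in U_q$. ■

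**Step III.** We verify the three conditions of Lemma 3.8 in $N$.

(1) The set $A$ is infinite. Suppose $g:\omega\to A$ is injective and supported by $e$, and take $n$ with $g(n)\notin e$. Then $e$ supports $\{g(n)\}$. By Claim 3.9.2 this singleton contains some infinite set $A_q$, which is absurd.

(2) Let $s_0\in S\in N$. By reflection, each member of $S$ is definable in some rank-initial segment of $M'$ from $w$, $A$, finitely many ordinals and one $e\in[A]^{<\omega}$. Here the members of $e$ are recovered from $e$ by the lexicographic order. Code the formula, the rank and the ordinals by one ordinal $\gamma$. This gives a partial map of pairs $(\gamma,e)$, definable from $w$ and $A$, whose range includes $S$.

By Replacement, the codes below some $\theta$ suffice. Replace undefined values and values outside $S$ by $s_0$. The resulting surjection $\theta\times[A]^{<\omega}\to S$ is supported and is a subset of $N$, so it belongs to $N$.

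(3) Let $H\subseteq[A]^{n+1}$ be infinite and supported by $e_0$. Some member of $H$ has the form $e\cup\{x\}$ with $e\in[A]^n$ and $x\notin e\cup e_0$. The set $\{a\in A\mid e\cup\{a\}\in H\}$ contains $x$ and is supported by $e\cup e_0$. By Claim 3.9.2 it contains some $A_q$, so it belongs to $U_q$.

Thus $N$ satisfies Comp and ¬CC. ∎

## 4 Completeness

Let $\mathsf C$ be the class of all models or the class of two-action models. Let $\mathbb S$ be $\mathbb B$ together with those of $\mathtt{AxKhKh}$ and $\mathtt{AxKhbot}$ that are valid on $\mathsf C$.

As in [Fervari et al., 2017], we use maximal consistent sets and label actions by formulas. The new ingredient is that, when composition fails, we place a copy of a counterexample at each epistemic class.

Lindenbaum's construction along a fixed enumeration of the language needs no choice. It assigns to every $\mathbb S$-consistent set $\Gamma$ a maximal consistent extension $\Gamma^+$. Call two maximal consistent sets equivalent if they contain the same formulas $\mathcal K\phi$, and let $\mathcal D$ be the set of equivalence classes. Let $O_\phi\subseteq\mathcal D$ consist of the classes whose members contain $\mathcal K\phi$.

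**Proposition 4.1.**

1. *$C\in O_\phi$ iff $\phi\in\Delta$ for all $\Delta\in C$.*
2. *$\mathcal{K}h\,\phi\in\Delta$ iff $[\Delta]\in O_{\mathcal{K}h\phi}$. Also $O_\phi\subseteq O_{\mathcal{K}h\phi}$.*
3. *If $O_\psi\subseteq O_\phi$, then $O_{\mathcal{K}h\psi}\subseteq O_{\mathcal{K}h\phi}$. In particular, $O_{\mathcal{K}h\bot}\subseteq O_{\mathcal{K}h\phi}$.*
4. *If $\mathbb S$ includes $\mathtt{AxKhKh}$ and $O_{\mathcal{K}h\psi}\not\subseteq O_{\mathcal{K}h\phi}$, then $\{\mathcal K\psi,\neg\mathcal{K}h\,\phi\}$ is consistent.*

*Proof.* Item 1 is the usual existence lemma for $\mathbb S5$. Item 2 follows from $\mathtt{AxKhtoKKh}$, the truth axiom for $\mathcal K$, and $\mathtt{AxKtoKh}$.

In item 3, no maximal consistent set contains both $\mathcal K\psi$ and $\neg\phi$, so $\vdash\mathcal K\psi\to\phi$. Now $\mathtt{MONOKh}$ and $\mathtt{AxKhtoKhK}$ give $\vdash\mathcal{K}h\,\psi\to\mathcal{K}h\,\phi$.

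In item 4, inconsistency would give $O_\psi\subseteq O_{\mathcal{K}h\phi}$. Then $O_{\mathcal{K}h\psi}\subseteq O_{\mathcal{K}h\mathcal{K}h\phi}\subseteq O_{\mathcal{K}h\phi}$ by item 3 and $\mathtt{AxKhKh}$. ∎

Fix an auxiliary arena $\langle Z,B,E\rangle$ and a goal $X$ as follows.

- If $\mathtt{AxKhKh}$ is invalid on $\mathsf C$, use Proposition 3.3 to take an arena and a goal with no universal strategy. In the two-action case take $B=\{0,1\}$.
- Otherwise take two nodes and one action leading from the first to the second, and let $X$ contain just the second.

In both cases $Y=\mathrm{Win}(X)\setminus X$ is non-empty. Call $b$ *safe* at $y\in Y$ if $\emptyset\ne E(y,b)\subseteq Y\cup X$.

If $O_{\mathcal{K}h\bot}\neq\emptyset$, then $\mathbb S$ does not include $\mathtt{AxKhbot}$, so DC fails by Proposition 3.2. In that case fix a counterexample $(T,R)$ to DC with $T\cap Y=\emptyset$. Otherwise let $T=\emptyset$.

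**Definition 4.2 (Canonical arena).** The set of nodes is $(\mathcal D\times Y)\cup(O_{\mathcal{K}h\bot}\times T)$. The *label* of a node is its first coordinate. The actions are the pairs $(\psi,b)$, with $\psi$ a formula and $b\in B$, and one further action $\star$.

- At $(C,y)$ with $y\in Y$, the available actions are the pairs $(\psi,b)$ such that $C\in O_{\mathcal{K}h\psi}$ and $b$ is safe at $y$. The outcomes are the nodes $(C,y')$ with $y'\in E(y,b)\cap Y$, together with all nodes of
$$O_\psi\times Y\ \text{ if }O_\psi\ne\emptyset,\qquad\qquad\{C\}\times T\ \text{ if }O_\psi=\emptyset.$$
- At $(C,t)$ with $t\in T$, only $\star$ is available. Its outcomes are the nodes $(C,t')$ with $tRt'$.

If $O_\psi=\emptyset$ and $C\in O_{\mathcal{K}h\psi}$, then $C\in O_{\mathcal{K}h\bot}$ by Proposition 4.1(3). So in that case $\{C\}\times T$ is indeed a non-empty set of nodes. Write $\widehat O_\phi$ for the set of nodes with label in $O_\phi$.

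**Lemma 4.3.** *In the canonical arena, $\mathrm{Win}(\widehat O_\phi)=\widehat O_{\mathcal{K}h\phi}$ for every $\phi$.*

*Proof.* Both sides contain $\widehat O_\phi$. Both also contain every node $(C,t)$ with $t\in T$, since always playing $\star$ gives no complete execution from it, and $O_{\mathcal{K}h\bot}\subseteq O_{\mathcal{K}h\phi}$. It remains to consider $(C,y)$ with $y\in Y$ and $C\notin O_\phi$.

**Right to Left:** Let $C\in O_{\mathcal{K}h\phi}$. In the auxiliary arena, take a good strategy $\tau$ for $X$ with $y\in\mathrm{dom}(\tau)$. Its actions are safe. Play $(\phi,\tau(y'))$ at each $(C,y')$ with $y'\in\mathrm{dom}(\tau)$. If $O_\phi=\emptyset$, also play $\star$ on $\{C\}\times T$.

All outcomes lie in the domain of this strategy or in $\widehat O_\phi$. An infinite execution would yield an infinite execution of $\tau$ or an infinite $R$-path. So the strategy is good for $\widehat O_\phi$.

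**Left to Right:** Suppose $\sigma$ is good for $\widehat O_\phi$, that $\sigma(C,y)=(\psi,b)$, and that $C\notin O_{\mathcal{K}h\phi}$. Then $O_{\mathcal{K}h\psi}\not\subseteq O_{\mathcal{K}h\phi}$. There are two cases.

- *$\mathtt{AxKhKh}$ is valid on $\mathsf C$.* By Proposition 4.1(4) we may let $D$ be the class of $\{\mathcal K\psi,\neg\mathcal{K}h\,\phi\}^+$. Then $(D,y)$ is an outcome of $\sigma(C,y)$. As $D\notin O_{\mathcal{K}h\phi}$, it is not a goal node, so it lies in $\mathrm{dom}(\sigma)$. Thus $(D,y)$ satisfies the same assumptions as $(C,y)$, and it is a function of $(C,y)$. Iterating this function gives an infinite execution of $\sigma$, a contradiction.

- *$\mathtt{AxKhKh}$ is invalid on $\mathsf C$.* By Proposition 4.1(3) there is $D\in O_\psi\setminus O_\phi$. All nodes of $\{D\}\times Y$ are outcomes of $\sigma(C,y)$ outside the goal, so they lie in $\mathrm{dom}(\sigma)$. For $y'\in Y$, let $\tau(y')$ be the second component of $\sigma(D,y')$. This action is safe at $y'$. An infinite execution $y_0y_1\cdots$ of $\tau$ would give the infinite execution $(D,y_0)(D,y_1)\cdots$ of $\sigma$. So $\tau$ is universal for $X$, contrary to the choice of the auxiliary arena. ∎

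**Theorem 4.4.** *$\mathbb S$ is sound and strongly complete for $\mathsf C$. Explicitly, exactly one of the following four cases holds, and the indicated systems are then sound and strongly complete.*

| Case | All models | Two-action models |
|---|---|---|
| AC | $\mathbb{SKH}$ | $\mathbb{SKH}$ |
| DC and ¬AC | $\mathbb B+\mathtt{AxKhbot}$ | $\mathbb{SKH}$ |
| Comp and ¬DC | $\mathbb B$ | $\mathbb B+\mathtt{AxKhKh}$ |
| ¬Comp | $\mathbb B$ | $\mathbb B$ |

*Proof.* Soundness follows from Proposition 3.1. The table is read off from Proposition 3.2 and Theorem 3.5.

For completeness, take the canonical arena. In the two-action case its action set is countably infinite. We then replace it by the arena $\mathcal A^*$ of Proposition 2.7, giving $(v,n)$ the label of $v$. The equation of Lemma 4.3 remains true.

Define a model whose states are the pairs $(v,\Delta)$, where $v$ is a node and $\Delta$ belongs to its label. Two states are indistinguishable iff they have the same node. Let $(v,\Delta)\xrightarrow{a}(v',\Delta')$ iff $v'$ is an outcome of $a$ at $v$, and let $V(v,\Delta)=\Delta\cap\mathrm{PROP}$. This model is in $\mathsf C$, and its arena is a copy of the given one.

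By induction on $\phi$, we have $(v,\Delta)\vDash\phi$ iff $\phi\in\Delta$. The atomic and Boolean cases are immediate. By Proposition 4.1(1), the induction hypothesis identifies $\|\phi\|$ with $\widehat O_\phi$. This gives the case of $\mathcal K\phi$. The case of $\mathcal{K}h\,\phi$ then follows from Lemma 4.3 and Proposition 4.1(2).

Every class is the label of some node. So each consistent $\Gamma$ is satisfied at some state $(v,\Gamma^+)$. ∎

Since $\mathbb S$ is contained in $\mathbb{SKH}$, the completeness half of the original theorem needs no choice at all.

If ZF is consistent, then so are the first two rows [Jech, 1973], and so is the last by the remark after Theorem 3.7. The third row is consistent relative to a measurable cardinal by Theorem 3.9.

## 5 Conclusion

We have shown that AC cannot be removed from the soundness theorem for strategically knowing how, and we have axiomatized the logics that remain without it. Restricting to two actions lowers the cost of the full system to exactly DC. The composition axiom alone then still requires Countable Choice unless there is a measurable cardinal, and the exception has exactly that consistency strength.

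The two-action lower bounds use the original reading of termination as the absence of infinite executions. If termination is instead required to be witnessed by ordinal ranks, then $\mathrm{Win}(X)$ on two-action arenas is the set $X_\infty$ of Theorem 3.5, and composition there needs no choice. Example 1.1 is unaffected by this change, since its executions have at most two steps.

It remains open whether Comp and CC together imply DC. A positive answer would make the composition axiom for two actions equivalent to DC in the absence of measurable cardinals.
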